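# Graph Filters That Commute with ReLU Are Poolings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks are often simplified by moving all graph filtering in front of the nonlinear layers. NT and Maehara justified this exchange for inputs made of low-frequency features and noise. We ask which filters permit it for every input. We prove that if the exchange changes the output of a two-layer network by at most $\varepsilon$ on unit inputs, then the filter is within $C\sqrt\varepsilon$, in operator norm, of a pooling over disjoint vertex clusters. The constant is absolute and the square root is optimal. The result covers all symmetric filters, with no assumption on the signs of the entries or on the spectrum.

## 1 Introduction

A graph convolutional network (GCN) [3] alternates a graph filter with vertex-wise layers. SGC [13] and the graph filter neural network (gfNN) of NT and Maehara [7] do all the filtering first, so that training never touches the graph. With a filter $H$ and the ReLU function $\sigma$, the two-layer models have logits
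$$h_{\rm GCN}(X)=H\sigma(HXW_1)W_2,\qquad h_{\rm gfNN}(X)=\sigma(H^2XW_1)W_2 .$$
Theorems 7 and 8 of [7] compare both models with a perceptron on the true features, assuming that these features have low frequency. That assumption concerns the data. We ask the corresponding question about the graph: *for which filters do GCN and gfNN nearly agree, whatever the features are?*

They agree exactly on a disjoint union of cliques, since one filtering step makes the signal constant on each clique. More generally, a filter may take weighted averages over disjoint clusters, rescale them, and exchange the clusters in pairs. We call such a filter a *pooling*.

**Our first contribution** is to show that there are no other examples, even approximately.

**Theorem 1** (Informal, see Theorem 8). *If GCN and gfNN agree within $\varepsilon$ on all unit inputs, then the filter is within $O(\sqrt\varepsilon)$ of a pooling. The bound does not depend on the number of vertices or clusters, and its exponent is optimal.*

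The main obstacle is the absence of a spectral gap. Every nonnegative diagonal matrix is a pooling, and a small perturbation of the identity can have arbitrary eigenvectors. So the clusters cannot be read from a frequency band.

**Our second contribution** is a way to create a gap. For a filter that almost commutes with ReLU, the strength with which a signal is passed is determined by the vertices on which it lives (Section 3). Deleting a suitable set of vertices then opens a gap while nearly preserving the commutation (Section 4).

**Our third contribution** concerns network design (Section 5). Changing the front filter or retraining the perceptron does not avoid the conclusion for scalar features. Moreover, commuting with one ReLU neuron forces a filter to commute with all positively homogeneous Lipschitz layers, uniformly in their width.

## 2 Graph Filters and Poolings

The filters in [7] are functions of the augmented random walk Laplacian, and signals are measured in the $\tilde D$-norm, where $\tilde D$ is the augmented degree matrix. Multiplication by $\tilde D^{1/2}$ commutes with ReLU, makes these filters symmetric, and makes the norm Euclidean. We therefore let $H$ be any real symmetric $n\times n$ matrix.

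We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a feature matrix $X$, the vector $|X|$ lists the norms of its rows. For a single signal this is the entrywise absolute value. Vertex weights, including indicators $1_R$, act as diagonal matrices. The *gain* of an eigenvector is the modulus of its eigenvalue. A signal has gain in a given range if it is a combination of eigenvectors with gains in that range. All constants in $C$, $O(\cdot)$ and $\asymp$ are absolute.

The *defect* of $H$ is
$$\delta(H)=\max_{\|x\|\le1}\big\|\,H|Hx|-|H^2x|\,\big\|.$$
Since $\sigma(y)=(y+|y|)/2$, the maximum of $\|h_{\rm GCN}(X)-h_{\rm gfNN}(X)\|_F$ over $\|X\|_F,\|W_1\|,\|W_2\|\le1$ is exactly $\delta(H)/2$.

A *frame* is a matrix $U$ whose columns are nonnegative unit vectors with disjoint supports. A *matching matrix* is a symmetric nonnegative matrix with at most one nonzero entry in each row, possibly on the diagonal. A *pooling* is a matrix $UBU^\top$, where $U$ is a frame and $B$ is a matching matrix. Poolings form a closed set, which is preserved by taking principal submatrices and direct sums. Let $\operatorname{dist}(H)$ be the operator-norm distance from $H$ to this set.

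**Lemma 2.** *Let $\|H\|\le1$, and let $\Phi$ be a positively homogeneous $\Lambda$-Lipschitz map applied to each row. Then*
$$\|H\Phi(HX)-\Phi(H^2X)\|_F\le6\Lambda\operatorname{dist}(H)\|X\|_F .$$
*In particular, $\delta(H)\le6\operatorname{dist}(H)$.*

Our goal is the converse. Multiplying $H$ by $s>0$ multiplies the distance by $s$ and the defect by $s^2$. We may thus assume $\delta(H)\le1$ and aim for $\operatorname{dist}(H)=O(1)$, with $\|H\|$ arbitrarily large. All proofs are in the appendix.

## 3 Gain Is Determined by Location

For $t>0$, the filter $T_t=H^2(t^2+H^2)^{-1}$ is a soft test of whether the gain exceeds $t$. On filtered signals it can be replaced by a vertex weight.

**Lemma 3.** *If $\delta(H)\le1$, then for every $t>0$ there is $\beta_t\in[0,1]^n$ with $\|(T_t-\beta_t)H\|\le1$.*

Signals of different gains are orthogonal. The next lemma shows that they also have almost disjoint supports.

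**Lemma 4.** *Let $\delta(H)\le1$ and $s>0$. If $z$ has gain at least $2s$ and $x$ has gain at most $s$, then $\langle|Hz|,|Hx|\rangle\le3\|z\|\|x\|$.*

## 4 Deleting Vertices Opens a Spectral Gap

**Theorem 5.** *There are constants $t_0$ and $C_*$ with the following property. If $\delta(H)\le1$ and $t\ge t_0$, then $H$ has a principal submatrix $H'$ such that*

1. *$\|H-H'\oplus0\|\le C_*t$;*
2. *$\delta(H')\le C_*^2$;*
3. *every gain of $H'$ is at most $C_*$ or at least $t/2$.*

The gap grows with $t$, while the bound on the defect stays fixed.

Lemma 3 suggests keeping a level set of $\beta_t$, but such a set may split many of the unknown clusters. We instead start from a smooth cutoff, then alternately sharpen it and repair it. The number of rounds depends on $n$. A quadratic inequality for nested cutoffs prevents the errors from accumulating.

## 5 Commuting with ReLU Is Pooling

Above the gap, signals form a subspace that is almost closed under absolute values. Clusters of large gain must be located more accurately than clusters of small gain. We therefore need a lemma whose tolerance varies over the vertices.

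**Lemma 6.** *There is a constant $c_0>0$ with the following property. Let $V\subseteq\mathbb R^n$ be a subspace, let $Q$ be the orthogonal projection onto $V^\perp$, and let $\omega\in(0,c_0]^n$. Suppose that $\|Q|f|\|\le\|\omega f\|$ for all $f\in V$. Then some frame $U$ with $\dim V$ columns satisfies $\|QUa\|\le C\|\omega Ua\|$ for all $a$.*

The action of the filter between clusters is handled separately.

**Lemma 7.** *If $B$ is symmetric and $\|B|a|-|Ba|\|\le\|a\|$ for all $a$, then $B$ is within $O(1)$ of a matching matrix.*

Lemma 4 makes the interactions between different scales of gain summable. Together these results give the main theorem.

**Theorem 8.** *Every real symmetric matrix $H$ satisfies*
$$\operatorname{dist}(H)\le C\sqrt{\delta(H)} .$$
*Consequently, if $\|H\|\le1$, then $C^{-2}\operatorname{dist}(H)^2\le\delta(H)\le6\operatorname{dist}(H)$.*

**Sharpness.** Both exponents are attained by nonnegative positive semidefinite filters of norm one. Let
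$$M_s=\begin{pmatrix}1-s&s\\ s&1-s\end{pmatrix},\qquad 0<s\le 1/3 .$$
Then $\operatorname{dist}(M_s)\le2s$, and the signal $(1,-1)$ gives $\delta(M_s)\ge2s(1-2s)$.

An entrywise positive pooling has rank one, so $M_{1/3}$ is not a pooling. The filter $1\oplus sM_{1/3}$ has defect $s^2\delta(M_{1/3})$ and distance at least $s\operatorname{dist}(M_{1/3})$.

**Comparison with gfNN.** A gfNN is free to use a filter other than $H^2$ and a perceptron other than $\sigma$. For scalar features this does not help.

**Corollary 9.** *Let $\|H\|\le1$, and suppose that $H$ fixes a nonzero nonnegative vector. Suppose that some matrix $F$ and some bias-free ReLU network $\Psi:\mathbb R\to\mathbb R$ satisfy*
$$\|H\sigma(Hx)-\Psi(Fx)\|\le\varepsilon\|x\|\quad\text{for all }x.$$
*Then $\operatorname{dist}(H)=O(\sqrt\varepsilon)$.*

Any low-pass filter with response one at frequency zero has such a fixed vector.

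**Comparison with other layers.** For $\|H\|\le1$, Theorem 8 bounds the error in Lemma 2 by $C\Lambda\sqrt{\delta(H)}\|X\|_F$. This applies to projections onto convex cones and to bias-free ReLU networks of any size. It involves the Lipschitz constant of the whole map, which can be much smaller than the product of its weight norms.

## 6 Discussion

Oono and Suzuki [10] assume an invariant subspace with a nonnegative orthonormal basis, that is, the span of a frame. They use its compatibility with ReLU to analyze over-smoothing. Theorem 8 derives such a structure from the behaviour of the network. Higher-order Cheeger inequalities [5], including Li's sharp form [6], produce $k$ sparse cuts from $k$ small Laplacian eigenvalues, with a necessary loss in $k$. Their hypothesis is different from ours.

The case $\delta(H)=0$ follows from the classical description of sublattices of $\mathbb R^n$ and their homomorphisms [11]. The closest stability results we know are those of Oikhberg and Tradacete on almost disjointness preserving operators, almost lattice homomorphisms and almost band preservers [8, 9]. Their hypotheses hold on a given lattice, and Lemma 7 is a statement of that kind. Our hypothesis holds only on filtered signals, so the lattice itself has to be found.

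The alternation of extension and error reduction in the proof of Lemma 6 is borrowed from Kitaev's work on approximate $C^*$-algebras [4]. Lemma 10 rests on the Gaussian formula behind the arc-cosine kernel [2].

Our theorem concerns worst-case inputs, so it is consistent with the agreement of GCN and gfNN on the benchmarks in [7]. It shows that, away from poolings, such agreement must come from the data or the learned weights. The constants are large, and we have not tried to optimize them.

## Appendix: Proofs

We use three standard facts.

**(F1)** Let $g\mapsto M_g$ be an affine matrix-valued map on a cube. If for each $X$ some $g$ satisfies $\|M_gX\|_F\le c\|X\|_F$, then some $g$ satisfies $\|M_g\|\le c$. This is the minimax theorem [12] for $\operatorname{tr}(M_g\rho M_g^\top)$, with $\rho\succeq0$ of trace one. Two such conditions can be combined by stacking the matrices.

**(F2)** Let $A,B$ be symmetric. Let $E$ be a spectral projection of $A$ with gains at least $s+\gamma$, and $E'$ one of $B$ with gains at most $s$. Then $\|EXE'\|\le\|AX-XB\|/\gamma$. This is the Davis–Kahan estimate [1, Chapter VII].

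**(F3)** For symmetric $A,B$ and smooth compactly supported $\phi$, we have $\|\phi(A)X-X\phi(B)\|\le C_\phi\|AX-XB\|$. This follows from Fourier inversion and $\|e^{iuA}X-Xe^{iuB}\|\le|u|\|AX-XB\|$. We use only finitely many fixed functions $\phi$, on bounded intervals.

For a row $y$, put $\Theta_k(y)=y^{\otimes2k}/\|y\|^{2k-1}$, with $\Theta_k(0)=0$. These maps act row by row, so $\Theta_0(X)=|X|$. For $k\ge1$, let $\Gamma_k(y)_i=y_i^{2k}/\|y\|^{2k-1}$. These numbers are among the coordinates of $\Theta_k(y)$.

**Lemma 10.** *If $\|M|Jx|\|\le\|Wx\|$ for all $x$, then $\|M\Theta_k(JX)\|_F\le C_k\|WX\|_F$ for all $X$. Here $C_k$ depends only on $k$, and $C_0\le2$.*

*Proof.* Let $a$ be a standard Gaussian vector, and let $\rho$ be the cosine of the angle between $y$ and $y'$. Then
$$\mathbb E|\langle y,a\rangle\langle y',a\rangle|=\tfrac2\pi\|y\|\|y'\|\big(\rho\arcsin\rho+\sqrt{1-\rho^2}\big)=\sum_{k\ge0}\mu_k\langle\Theta_k(y),\Theta_k(y')\rangle .$$
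Here $\mu_0=2/\pi$, and all $\mu_k$ are positive because the bracket has derivative $\arcsin\rho$. Hence
$$\sum_k\mu_k\|M\Theta_k(JX)\|_F^2=\mathbb E\|M|JXa|\|^2\le\|WX\|_F^2.\qquad\square$$

Taking $Jx=(Hx,H^2x)$ and $M=(H,-I)$ shows that $\delta(H)\le1$ implies
$$\|H|HX|-|H^2X|\|\le2\|X\|_F.\tag{1}$$

### Proof of Lemma 2

A nonnegative matrix with at most one nonzero entry per row commutes with $\Phi$. Applying this to $U$ and $B$ gives $Z\Phi(ZX)=\Phi(Z^2X)$ for every pooling $Z=UBU^\top$. A nearest pooling has $\|Z\|\le2$. Replacing $Z$ by $H$ then changes each side by at most $3\Lambda\operatorname{dist}(H)\|X\|_F$. $\square$

### Proof of Lemma 3

Given $X'$, write $X'=(t^2+H^2)X$, and put $F=HX$ and $G=H^3X$. Applying (1) to $HX$ and then to $X$ gives
$$\langle|F|,|G|\rangle\le\|H^2X\|_F^2+2\|X\|_F\|H^2X\|_F+2\|HX\|_F^2 .$$
We have $\langle F,G\rangle=\|H^2X\|_F^2$ and $\|HX\|_F^2\le\|X\|_F\|H^2X\|_F$. So the numbers $\Delta_v=\|F_v\|\|G_v\|-\langle F_v,G_v\rangle$, indexed by rows, sum to at most $4\|X\|_F\|H^2X\|_F$.

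Set $\beta(v)=\|G_v\|/(t^2\|F_v\|+\|G_v\|)$, reading $0/0$ as $0$. Row $v$ of $(T_t-\beta)HX'=(1-\beta)G-t^2\beta F$ has squared norm
$$\frac{2t^4\|F_v\|\|G_v\|\,\Delta_v}{(t^2\|F_v\|+\|G_v\|)^2}\le\frac{t^2}2\Delta_v .$$
The sum is at most $2t^2\|X\|_F\|H^2X\|_F\le\|X'\|_F^2$. Now apply (F1). $\square$

### Proof of Lemma 4

Let $\kappa$ be the best constant in the claimed inequality. Take unit vectors $z,x$ as in the statement, and let $z'=H^{-1}z$, with the inverse taken on gains at least $2s$. Two uses of $\delta(H)\le1$ give
$$\langle|Hz|,|Hx|\rangle\le\langle|Hz'|,|H^2x|\rangle+\|z'\|\|Hx\|+\|z\|\|x\|\le\frac\kappa2+\frac32 .$$
Hence $\kappa\le3$. $\square$

### Proof of Theorem 5

Write $\eta=1/t$, $T=T_t$ and $\beta=\beta_t$. We take $t_0$ large, and no implied constant depends on $t$. Let $P$ project onto the space $V$ of signals with gain at least $t$, which is where $T\ge1/2$. Put $Q=I-P$ and $\Omega=\{\beta\ge0.6\}$.

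Lemma 3 and (F2) give $\|1_\Omega HQ\|\le10$. Writing $f\in V$ as $H^2x$ with $x\in V$, and using $\delta(H)\le1$, we obtain
$$\|1_\Omega Q|f|\|\le11\eta\|f\|\qquad(f\in V).\tag2$$

For a vertex weight $g$, define
$$[g]=\|QgP\|=\|gP-Pg\|,\qquad\|g\|_P=\|gP\|,\qquad g_V=Pg|_V .$$
The seminorm $\|g\|_P$ is monotone in $|g|$ and dominates $[g]$. For $g,g'\in[0,1]^n$,
$$[gg']\le[g]+[g'],\qquad\|g^2\|_P\le\|g\|_P^2+[g].$$
By (F3), $\phi(g)|_V=\phi(g_V)+O([g])$, and so $[\phi(g)]=O([g])$. Lemma 3 gives $[\beta]\le\eta$.

Choose fixed smooth step functions of $\beta$ as follows. The weight $\psi$ rises from $0$ to $1$ as $\beta$ goes from $0.7$ to $0.8$. The weight $g_0$ does so as $\beta$ goes from $0.8$ to $0.9$. Then $[\psi],[g_0]=O(\eta)$.

**Step 1: repairing a weight.** *For every $g\in[0,1]^n$ there is $g'\in[-2,2]^n$ with*
$$[g']=O(\eta),\qquad\|g'-\psi g\|_P=O(\eta+[g]).$$

Fix $X$ with $\|X\|_F=1$, and put
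$$F=PX,\quad r=|F|,\quad\zeta=\frac g{\sqrt{4-g^2}},\quad h=P(\zeta r),\quad\hat g=\frac{2h}{\sqrt{h^2+r^2}},$$
again reading $0/0$ as $0$. The matrix $\hat gF/2$ consists of some of the columns of $\Theta_1((h,F))$. By (2) and Lemma 10, both $\|1_\Omega Q\hat gF\|_F$ and $\|1_\Omega Qr\|$ are $O(\eta)$. Thus $g'=\psi\hat g$ satisfies
$$\|Qg'F\|_F\le\|\psi Q\hat gF\|_F+2[\psi]=O(\eta).$$
At each vertex, the function $u\mapsto2ru/\sqrt{u^2+r^2}$ is 2-Lipschitz and equals $gr$ at $u=\zeta r$. Therefore
$$\|(g'-\psi g)F\|_F\le2\|\psi Q\zeta r\|\le2[\zeta]+2\|\psi Qr\|=O(\eta+[g]).$$
Finally, apply (F1) to the stack of $Qg'P/\eta$ and $(g'-\psi g)P/(\eta+[g])$.

**Step 2: chains of cutoffs.** *Let $\varepsilon\le1/49$. Suppose that $a_i\in[0,1]^n$ satisfy $[a_i]\le\varepsilon$ and $\|a_i(1-a_{i+1})\|_P\le\varepsilon$. Then $\|a_i(1-a_j)\|_P\le7\varepsilon$ for all $i<j$.*

We induct on $j-i$. The case $j-i=2$ follows from $a(1-c)\le a(1-b)+b(1-c)$. For $j-i\ge3$, put $w=a_{i+1}(1-a_{j-1})$. Since $1-w^2\le2(1-a_{i+1})+2a_{j-1}$,
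$$a_i(1-a_j)\le w^2+2a_i(1-a_{i+1})+2a_{j-1}(1-a_j).$$
The seminorm of the right side is at most $(49\varepsilon^2+2\varepsilon)+4\varepsilon\le7\varepsilon$.

**Step 3: a set that almost commutes with $P$.** Fix two smooth steps from $0$ to $1$, one rising on $[0.3,0.4]$ and the other on $[0.6,0.7]$. Given $g_m$, let $G_m=(g_m)_V$. If $G_m$ has eigenvalues in $(0.1,0.9)$, let $\phi_m$ be a step that sends one of them to $0$ or $1$. Otherwise take either step.

Let $g_{m+1}$ be the repair of $\phi_m(g_m)$. The first bound in Step 1 does not depend on the input. Hence, uniformly in $m$,
$$[g_m]=O(\eta),\qquad\|g_{m+1}-\psi\phi_m(g_m)\|_P=O(\eta).$$

Let $\chi$ fall smoothly from $1$ to $0$ on $[0.1,0.2]$. Put $a_m=\chi(g_m)$ and $a_{-1}=1-\psi$. Then $a_{-1}(1-a_0)=0$, and for $m\ge0$,
$$a_m(1-a_{m+1})\le10\,|g_{m+1}-\psi\phi_m(g_m)| .$$
Step 2 applies to this chain. Since $\phi_m(g_m)\le1-a_m$, it gives
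$$\|(1-\psi)\phi_m(g_m)\|_P=O(\eta),\qquad\text{hence}\qquad\|g_{m+1}-\phi_m(g_m)\|_P=O(\eta).\tag3$$
Next put $b_m=\chi(1-g_m)$. Then $b_m(1-b_{m+1})\le10|g_{m+1}-\phi_m(g_m)|$. Step 2 now gives $\|b_0(1-b_m)\|_P=O(\eta)$ for $m\ge1$.

By (3), $G_{m+1}=\phi_m(G_m)+O(\eta)$. If $G_m$ has an eigenvalue in $(0.1,0.9)$, Weyl's inequality shows that $G_{m+1}$ has strictly fewer there. So for some $m\ge1$ it has none.

For this $m$, put $p=\phi_m(g_m)$. The function $\phi_m(1-\phi_m)$ vanishes on the spectrum of $G_m$, so $\|p(1-p)\|_P=O(\eta)$. Define
$$R_0=\{p\ge1/2,\ \beta\ge0.7\}\cup\{\beta\ge0.9\}.$$
Pointwise, $|1_{R_0}-p|\le2p(1-p)+(1-\psi)p+b_0(1-b_m)$. Therefore $E=1_{R_0}$ satisfies $[E]=O(\eta)$.

**Step 4: a set that almost commutes with $H$.** The filter may exchange clusters, so we add to $R_0$ its image. Let $S=\eta(I-T)H$. Then $\|S\|\le1/2$, and Lemma 3 gives
$$\|S-\eta(1-\beta)H\|\le\eta,\qquad\|\beta S-S\beta\|\le2\eta.\tag4$$
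We have $\|1_\Omega SQ\|\le10\eta$, and (F2) gives $\|1_{\Omega^c}SE\|\le20\eta$. Applying (1) to $H^{-1}PY$ and using (4), we get, for every $Y$,
$$\|S|Y|-|SY|\|\le4\eta\|Y\|_F+\|QY\|_F .$$

Fix $\|X\|_F=1$. Apply the last inequality to $Y_1=EPX$, to $Y_2=(I-E)PX$, and to their concatenation, whose row norms are $|Y_1|+|Y_2|$. With $r_i=|SY_i|$, we obtain
$$\|\min(r_1,r_2)\|\le2\Big\|r_1+r_2-\sqrt{r_1^2+r_2^2}\Big\|=O(\eta).$$
So $g=1_{\{r_1\ge r_2\}}$ makes both $\|(1-g)SEPX\|_F$ and $\|gS(I-E)PX\|_F$ at most $O(\eta)$. By (F1), a single $g\in[0,1]^n$ satisfies
$$\|(1-g)SEP\|+\|gS(I-E)P\|=O(\eta).$$

Let $E_1$ be the indicator of $R_1=\{g\ge1/2\}\cap\Omega$. Both of the following are $O(\eta)$:
$$(E_1S-SE)P=E_1S(I-E)P-(I-E_1)SEP,$$
$$(E_1S-SE)Q=E_1SQ-SQE-S(EQ-QE).$$
Thus $E_1S=SE+O(\eta)$, and by transposition $ES=SE_1+O(\eta)$. For $R=R_0\cup R_1$, the matrix $1_{R^c}=(I-E)(I-E_1)$ therefore commutes with $S$ up to $O(\eta)$. Since $1-\beta\ge0.1$ outside $R$, (4) yields
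$$\|1_{R^c}H1_R\|=O(1),\qquad\|1_{R^c}H\|=O(t).\tag5$$

**Step 5: the submatrix.** Let $\iota:\mathbb R^R\to\mathbb R^n$ be the inclusion, and put $H'=\iota^\top H\iota$. Claim 1 follows from (5).

For a unit vector $x\in\mathbb R^R$, write $H\iota x=\iota H'x+e$. Here $e$ is supported outside $R$ and $\|e\|=O(1)$. Then
$$\iota^\top\big(H|H\iota x|-|H^2\iota x|\big)=H'|H'x|+\iota^\top H|e|-\big|H'^2x+\iota^\top He\big| .$$
Both terms containing $e$ are $O(1)$ by (5). This proves claim 2.

Let $Q'$ project onto the gains of $H'$ below $t/2$, and put $Y=P\iota Q'$. By (5), $HY-YH'=O(1)$. Then (F2) gives $\|Y\|=O(1/t)$, and hence $\|HY\|=O(1)$. Since $R\subseteq\Omega$,
$$H'Q'=\iota^\top HY+\iota^\top HQ\iota Q'=O(1).$$
This proves claim 3. $\square$

### Proof of Lemma 6

Let $P=I-Q$ and $N(v)=\|Qv\|+\|\omega v\|$. Comparing $|v|$ with $|Pv|$ gives $N(|v|)\le2N(v)$. For the pointwise minimum it follows that
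$$N(v\wedge v')\le\tfrac32\big(N(v)+N(v')\big).\tag6$$
For a frame with columns $u_i$, put $q_i=\|Qu_i\|$ and $b_i=\|\omega u_i\|$. Products of coefficient vectors are entrywise. If $a\ge0$, then $Ua=|U(\xi a)|$ for every sign vector $\xi$. Averaging over $\xi$, and splitting a general $a$ into its positive and negative parts, gives
$$N(Ua)\le3(\|qa\|+\|ba\|).\tag7$$
Since $\|ba\|=\|\omega Ua\|$, it suffices to find a frame with $\dim V$ columns and $q_i=O(b_i)$.

**Step 1: error reduction.** *There are constants $\theta_0>0$ and $K\ge1$ such that, for all small $c_0$, any frame with $\max q_i\le\theta_0$ can be replaced by a frame of the same size with*
$$q_i'\le q_i/2+Kb_i,\qquad|b_i'-b_i|\le Kc_0(q_i+b_i).\tag8$$

Fix $k=32$. Let $\Gamma^*(y)$ keep the entry of $\Gamma_k(y)$ at one index maximizing $|y_i|$, and set the others to zero. All other indices have $y_i^2\le\|y\|^2/2$. Also, $\Theta_k$ is $\sqrt{2k}$-Lipschitz, because $1-\rho^{2k}\le2k(1-\rho)$. Consequently, if $z$ is a nonnegative multiple of a coordinate vector, then $\Gamma_k(z)=z$ and
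$$\|\Gamma_k(y)-\Gamma^*(y)\|\le2^{1-k}\|y-z\|,\qquad\|\Gamma^*(y)-z\|\le3k\|y-z\| .$$

For weights $w\ge0$, let $Y=PU\operatorname{diag}(w)$. Write the columns of $\Gamma^*(Y)$ as $w_iv_i$, with $v_i=0$ if $w_i=0$. The $v_i$ are nonnegative and have disjoint supports. We have
$$\|Y-U\operatorname{diag}(w)\|_F=\|wq\|,\qquad\|\omega Y\|_F\le\|wb\|+c_0\|wq\|.$$
Assume $(C_k+1)c_0\le2^{-k}$, and set
$$\alpha_i=(C_k+1)b_i+3\cdot2^{-k}q_i,\qquad\ell_i=N(v_i)+2^{-k}\|v_i-u_i\| .$$
Lemma 10, the preceding bounds and $\|\Gamma^*(y)\|\le\|y\|$ give $\|w\ell\|\le(k+2)\|w\alpha\|$.

This holds for every $w$. By the separating hyperplane theorem, the convex hull of the vectors $(\ell_i^2/\alpha_i^2)_i$ contains a point with all coordinates below $4k^2$. So there is a random family $(v_i)$, nonnegative with disjoint supports, such that for every $i$
$$\mathbb EN(v_i)\le2k\alpha_i,\qquad r_i:=\big(\mathbb E\|v_i-u_i\|^2\big)^{1/2}\le2^{k+1}k\alpha_i .$$

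Let $z_i$ be the expected pointwise minimum of $k$ independent copies of $v_i$. Then $\|z_i-u_i\|\le kr_i$. Applying (6) along a binary tree gives $N(z_i)\le2k^3\alpha_i$.

The sets $A_i=\{x:\Pr(v_i(x)>0)>1/2\}$ are disjoint. Outside $A_i$ we have $z_i\le2^{1-k}\mathbb Ev_i$ and $u_i^2\le2\mathbb E(v_i-u_i)^2$. Therefore
$$\|1_{A_i^c}z_i\|\le2^{1-k}\cdot3r_i\le12k\alpha_i .$$
It follows that
$$\|Q1_{A_i}z_i\|\le3k^3\alpha_i\le q_i/4+Cb_i,\qquad\|1_{A_i}z_i-u_i\|\le C(q_i+b_i).$$
For small $\theta_0$ and $c_0$, normalizing the vectors $1_{A_i}z_i$ proves (8).

Now iterate (8), with $c_0$ small enough that $\max q_i\le\theta_0$ is preserved. While $q_i>4Kb_i$, each round multiplies $q_i$ by at most $3/4$. Once $q_i\le4Kb_i$, this inequality persists, because $q_i'\le3Kb_i$ and $b_i'\ge3b_i/4$. Since $b_i\ge\min\omega>0$, finitely many rounds give $q_i\le4Kb_i$ for all $i$.

**Step 2: extension.** Put $\theta=4Kc_0$. *A frame with fewer than $\dim V$ columns and $\max q_i\le\theta$ can be replaced by a frame with one more column and $\max q_i=O(\theta^{1/5})$.*

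Choose a unit vector $f\in V$ orthogonal to all $u_i$. Put $m_i=\langle u_i,|f|\rangle$ and $\lambda=\theta^{2/5}$.

Suppose first that $\|m\|\le\lambda$, and let $A=\{|f|>Um/\lambda\}$. Then
$$\|1_{A^c}f\|^2\le\langle|f|,Um\rangle/\lambda\le\lambda .$$
Also $\|1_Au_i\|^2\le\lambda$. Indeed, $m_iu_i\le\lambda|f|$ on $A$, and $A$ misses the support of $u_i$ if $m_i=0$. The vectors $1_A|f|$ and $1_{A^c}u_i$, normalized, form the required frame.

Suppose now that $\|m\|>\lambda$. Let $e_i$ be the norm of $f$ on the support of $u_i$, and call $i$ *good* if $m_i>\lambda e_i/2$. Then $\sum_{\rm good}m_i^2\ge3\lambda^2/4$. For good $i$, set $a_i=e_i^2/m_i$ and $g_i^\pm=\sigma(\pm f)\wedge a_iu_i$. Note that $\|a\|\le2/\lambda$. The inequality $u(y-au)\le y^2/(4a)$ gives
$$\|g_i^\pm\|\ge\langle u_i,g_i^\pm\rangle\ge\frac{m_i}2-\frac{e_i^2}{4a_i}=\frac{m_i}4 .$$
For every set $J$ of good indices, $\sum_{i\in J}g_i^\pm=\sigma(\pm f)\wedge U(1_Ja)$. By (6) and (7), its $N$-norm is $O(\theta/\lambda)$. Averaging over random signs gives $\sum_{\rm good}\|Qg_i^\pm\|^2=O(\theta^2/\lambda^2)$.

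So some good $i$ has $\|Qg_i^+\|+\|Qg_i^-\|=O(\theta m_i/\lambda^2)$. Replace $u_i$ by the normalizations of $g_i^+$ and $g_i^-$.

Finally, choose $c_0$ so small that Step 2 ends with $\max q_i\le\theta_0$. Start with the empty frame, and alternate Step 2 with the iteration of Step 1 until there are $\dim V$ columns. $\square$

### Proof of Lemma 7

Apply Lemma 10 with $Ja=(a,Ba)$, $M=(B,-I)$ and $X=\operatorname{diag}(w)$, where $w\ge0$. Since $\Gamma_1(X)=X$,
$$\|BX-\Gamma_1(BX)\|_F\le C\|w\|,\qquad\|Bw-|BX|\|\le2\|w\|.\tag9$$
In each row $y$ of $BX$, choose an entry of largest modulus, and mark it if it is positive. Every unmarked entry satisfies $|y_j|\le4|y_j-\Gamma_1(y)_j|$. So the indicator $p$ of the marked entries satisfies
$$\sum_jw_j^2\sum_i(1-p_{ij})B_{ij}^2\le C\|w\|^2 .$$
By the minimax theorem, some convex combination $p$ of these indicators has $\sum_i(1-p_{ij})B_{ij}^2\le C$ for every $j$.

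Let $B'$ keep the entries of $B$ with $p_{ij}>1/2$. It is nonnegative and has at most one nonzero entry per row. The columns of $B-B'$ have norm $O(1)$. Since $B'w=|B'X|$, (9) gives
$$\|(B-B')w\|\le2\|w\|+\|(B-B')X\|_F\le C\|w\|\qquad(w\ge0).$$
Thus $\|B-B'\|=O(1)$.

The entrywise minimum $B''$ of $B'$ and $B'^\top$ is a matching matrix. The columns of $B'-B''$ have disjoint supports and are dominated in modulus by those of $B'-B'^\top$. Hence $\|B'-B''\|\le\|B'-B'^\top\|=O(1)$. $\square$

### Proof of Theorem 8

By scaling, it suffices to show that $\delta(H)\le1$ implies $\operatorname{dist}(H)=O(1)$. Let $\tau$ be a large absolute constant that is a power of two. Apply Theorem 5 with $t=\max(t_0,2C_*\tau)$, and replace $H$ by $H'/C_*$. We may then assume that
$$\delta(H)\le1,\qquad\text{every gain is at most }1\text{ or at least }\tau .$$
The constants below do not depend on $\tau$. Let $P$ project onto the space $V$ of gain at least $\tau$, and put $Q=I-P$. Inverses of $H$ are taken on its range. If $V=0$, then $\|H\|\le1$ and we are done.

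**Step 1: finding the clusters.** Summing over powers of two $t\ge\tau$, define
$$\omega^2=\|H\|^{-2}+\sum_tt^{-2}(1-\beta_t)^2,\qquad0<\omega\le2/\tau .$$
For $f\in V$, the spectral theorem gives $\sum_tt^{-2}\|(I-T_t)f\|^2\asymp\|H^{-1}f\|^2$. Lemma 3 gives $\sum_tt^{-2}\|(T_t-\beta_t)f\|^2\le2\tau^{-2}\|H^{-1}f\|^2$. For large $\tau$, therefore,
$$\|\omega f\|\asymp\|H^{-1}f\|\qquad(f\in V).$$
Moreover, $\|Q|f|\|\le\|QH\|\|H^{-1}f\|+\|H^{-2}f\|\le C\|\omega f\|$.

Lemma 6, applied with the weight $C\omega$, gives a frame $U$. Let the *level* $s_i$ be the power of two with $1\le s_i\|\omega u_i\|<2$, and put $D=\operatorname{diag}(s_i)$. Then $s_i\ge\tau/2$. Since $\omega\le2/\tau$, we have
$$\|QUa\|\le C\|D^{-1}a\|,\qquad\|H^{-1}PUa\|\asymp\|\omega PUa\|\asymp\|D^{-1}a\| .$$
In particular, $PU$ is a bijection onto $V$. Given $x$, write $HPx=PUa$. Then $\|D^{-1}a\|$ and $\|HPx-Ua\|$ are both $O(\|x\|)$. Together with $\|HQ\|\le1$, this gives
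$$\|(I-UU^\top)H\|=O(1),\qquad\|D^{-1}U^\top H\|=O(1).\tag{10}$$
So $H=UBU^\top+O(1)$, where $B=U^\top HU$. Let $U_s$ collect the columns of level $s$. We have shown that
$$\|QU_s\|\le C/s,\qquad\|H^{-1}PU_s\|\le C/s,\qquad\|HU_s\|\le Cs.\tag{11}$$

**Step 2: clusters of level $s$ have gain near $s$.** Fix $s$ and a constant $L$. For $j=1,2,3$, let $E_j$ project onto the gains outside $[s/(2^jL),\,2^jLs]$. Put
$$\pi_j=\|E_jU_s\|,\qquad\kappa_j=\|HE_jU_s\| .$$
By (11), $\pi_1\le C/\tau+C/L$. Fix $L$ so that $\pi_1\le1/2$ for all large $\tau$. We claim that
$$\kappa_{j+1}\le C/s+\pi_j(\kappa_{j+1}+C)\qquad(j=1,2).\tag{12}$$

Take unit vectors $g=U_sa$ and $x$. Put $y=(I-E_j)g$ and $f=HE_{j+1}x$. Let $A$ be the union of the supports of the columns of $U_s$. Then
$$\langle g,f\rangle\le\langle|y|,|f|\rangle+\pi_j\|1_Af\| .$$
We have $\|H^{-1}y\|=O(1/s)$. Applying Lemma 4 separately to the high-gain and low-gain parts of $f$ bounds the first term by $C/s$. By (10), $\|1_Af\|\le\|U_s^\top f\|+C\le\kappa_{j+1}+C$. This proves (12).

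The case $j=1$ gives $\kappa_3\le\kappa_2=O(1)$. Splitting $E_2U_s$ by gain then gives
$$\pi_2\le\|QU_s\|+\frac{8L}s\kappa_2+\frac{\kappa_3}\tau\le\frac Cs+\frac{\kappa_3}\tau .$$
The case $j=2$ now gives $\kappa_3\le C/s+C\kappa_3/\tau$. Write $P_s=I-E_3$. For large $\tau$ we conclude that
$$\|H(I-P_s)U_s\|\le C/s.\tag{13}$$

**Step 3: discarding distant levels.** Write $s\sim s'$ if the gain intervals defining $P_s$ and $P_{s'}$ meet. Each level has $O(1)$ neighbours. For $s\not\sim s'$, the corresponding block of $B$ is
$$U_s^\top HU_{s'}=U_s^\top(I-P_s)HU_{s'}+U_s^\top P_sH(I-P_{s'})U_{s'} .$$
By (13), the first terms with $s$ fixed form a block row of norm $O(1/s)$. The second terms with $s'$ fixed form a block column of norm $O(1/s')$, because $\sum_s\|P_sv\|^2\le C\|v\|^2$. Both bounds are summable over powers of two. So the symmetric matrix $B^\circ$ that keeps only the blocks with $s\sim s'$ satisfies $\|B-B^\circ\|=O(1)$.

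**Step 4: rounding.** Given $a$, let $a^{(s)}$ be its restriction to the levels $s'\sim s$. Put $g=Ua^{(s)}$ and $y=Pg$. By (11), $\|g-y\|\le C\|a^{(s)}\|/s$ and $\|U_s^\top H\|\le Cs$. With errors $O(\|a^{(s)}\|)$,
$$(B^\circ|a|)_s=U_s^\top H|g|\approx U_s^\top H|y|\approx U_s^\top|Hy|\approx|U_s^\top Hy|\approx|U_s^\top Hg|=|(B^\circ a)_s| .$$
The second approximation uses $\delta(H)\le1$. The third uses (10) and $|Uc|=U|c|$.

Summing squares over $s$ gives $\|B^\circ|a|-|B^\circ a|\|\le C\|a\|$. By Lemma 7, applied to $B^\circ/C$, there is a matching matrix $B''$ with $\|B^\circ-B''\|=O(1)$. Thus $\|H-UB''U^\top\|=O(1)$. The last assertion of the theorem follows with Lemma 2. $\square$

### Proof of Corollary 9

We may assume $\varepsilon\le1/4$. By positive homogeneity, $\Psi(y)=(\alpha y+\gamma|y|)/2$ for some real $\alpha,\gamma$. Taking odd and even parts in $x$ gives
$$\|\alpha F-H^2\|\le2\varepsilon,\qquad\|\gamma|Fx|-H|Hx|\|\le2\varepsilon\|x\| .$$
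Apply these to a nonnegative unit vector $v$ with $Hv=v$. They show that $\gamma>0$, and that both $|\alpha|\|Fv\|$ and $\gamma\|Fv\|$ lie in $[1-2\varepsilon,1+2\varepsilon]$. Hence $|\gamma/|\alpha|-1|\le8\varepsilon$, and
$$\delta(H)\le4\varepsilon+8\varepsilon\|\alpha F\|\le16\varepsilon .$$
Theorem 8 completes the proof. $\square$
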